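# Cutting Off the Target's Tail: CVaR-Penalized Fine-Tuning of Models That Are Too Heavy-Tailed

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models driven by heavy-tailed noise can have heavier tails than their targets. We ask what the CVaR-penalized Wasserstein gradient flow of Gamage et al. does to such a model. Let the target have tail index $\nu\ne2$, and let the pre-trained model have index $1<\mu<\beta:=\min(\nu,2)$. We determine the long-time asymptotics of the flow, with constants, in every dimension. The flow compensates for the surplus in the far tail by cutting off the target's power law exponentially, at a radius of order $t^a$ with $a=(\mu-1)/(\beta+\mu-2)$. The penalty accelerates the decay of the global $L^1$ error by a power of $t$, but it slows the decay of the divergence from $t^{-\mu/2+o(1)}$ to $t^{-a\beta}$. If $1/\mu+1/\nu>1$, which includes all targets of infinite variance, the fine-tuned model underestimates some tail probabilities by a factor tending to infinity. This occurs even if the pre-trained model underestimated none. There is no asymptotic underestimation if $1/\mu+1/\nu<1$, or if the penalty is removed. The statements on underestimation hold outside a set of times of density zero. For $\nu<2$, the leading asymptotics are independent of all hyperparameters.

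## 1 Introduction

Insurance losses, asset returns and river discharges have power-law tails, and a simulator for them is judged by the probabilities it assigns to extreme events. Lipschitz images of light-tailed noise cannot have such tails [7], which has led to models driven by heavy-tailed noise [8]. The noise then dictates the tail of the output. For stable score-based models with the exact score, Hammani and Boyer [9] prove that the output has the tail index of the noise, a number in $(1,2)$. A pre-trained model can therefore easily be too heavy-tailed.

Gamage, Gu, Zhang, Chen, Katsoulakis and Rey-Bellet [1] correct a pre-trained law $P^{\rm pre}$ toward a target $P$ by running the Wasserstein gradient flow $Q_t$ of
$$\mathcal F(Q)=D(Q)+\lambda\big(\mathrm{CVaR}(Q)-\mathrm{CVaR}(P)\big)^2 .$$
Here $D$ is the Lipschitz-regularized KL divergence to $P$, and $\mathrm{CVaR}$ is the smoothed Conditional Value-at-Risk of the radius $|x|$. They apply the method to several models with heavy-tailed noise, and they do not analyze its long-time behavior. The penalty is meant to keep the flow active in the tail. We ask how it removes a tail that is too heavy, and whether a model that errs on the safe side stays there.

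Write $\bar Q(r)=Q(|x|>r)$ and
$$\mathcal E_{L^1}(Q)=\int_0^\infty|\bar Q-\bar P|\,dr,\qquad \mathcal U(Q)=\inf_{r\ge0}\frac{\bar Q(r)}{\bar P(r)}\le1 .$$
The first quantity is the population version of the global error in [1]. The second equals $1$ exactly when no tail probability is underestimated. Let $P$ and $P^{\rm pre}$ have tail indices $\nu$ and $\mu$, where
$$\nu\neq2,\qquad 1<\mu<\beta:=\min(\nu,2),\qquad a:=\frac{\mu-1}{\beta+\mu-2}<\frac12. \tag{1.1}$$
We prove the following.

- **(I)** For every $\lambda>0$ the flow develops two explicit length scales, $R(t)\asymp t^a$ and $\rho(t)\asymp t^{1-a}$. The far tail of $P^{\rm pre}$ is translated inward by $\rho(t)$. The remaining mass approximates the tempered target, proportional to $e^{-|x|/R(t)}P$ (Theorem 4.5).
- **(II)** The penalty improves the decay exponent of $\mathcal E_{L^1}$ and worsens that of $D$ (Theorems 4.5 and 5.1).
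- **(III)** The penalty causes unbounded underestimation, with the sharp threshold $1/\mu+1/\nu=1$ (Theorem 5.3).

The table summarizes the comparison. Its last row holds outside a set of times of density zero.

| | $\lambda=0$ | any $\lambda>0$ |
|---|---|---|
| $D(Q_t)$ | $t^{-\mu/2+o(1)}$ | $\sim\text{const}\cdot t^{-a\beta}$ (slower) |
| $\mathcal E_{L^1}(Q_t)$ | $\ge t^{-(\mu-1)/2-o(1)}$ | $\asymp t^{-a(\beta-1)}$ (faster) |
| limit of $\mathcal U(Q_t)$ | $1$ | $0$ if $\frac1\mu+\frac1\nu>1$; $1$ if $\frac1\mu+\frac1\nu<1$ |

For example, take $\nu=1.8$ and $\mu=1.2$. Without the penalty, $D=t^{-0.6+o(1)}$ and tail probabilities are asymptotically correct up to radius $t^{1/3-o(1)}$. With it, $D\asymp t^{-0.36}$, and at radii between $t^{1/5}$ and $t^{8/15}$ the model retains a vanishing fraction of the true tail probability.

Heuristically, the penalty exerts an inward force $c$ on the whole tail. This force tempers the target and lowers its mean radius by about $c^{\beta-1}$. The far tail has moved by $\rho=\int_0^tc$ and still carries a surplus of about $\rho^{1-\mu}$. A single statistic sees only the difference of these two errors. The flow therefore balances them, so $(\rho')^{\beta-1}\propto\rho^{1-\mu}$.

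The closest earlier analysis that we know is that of Conlon and Schlichting [10]. They study a Fokker–Planck analogue of the Becker–Döring equations on the half-line, whose energy is an entropy plus a squared moment. They prove convergence in all regimes and upper bounds on the rate in the subcritical regime. Our problem corresponds to their critical regime, for which they give no rate. We follow them in using functional inequalities for tilted equilibria. A moment-constrained gradient flow is studied in [11]. Godrèche [12] formally describes critical relaxation to a power law in the zero-range process, on the single scale $\sqrt t$. Coupling a quasi-stationary core to a transported far field is an idea from coarsening theory [13, 14].

For the unpenalized Langevin diffusion with Cauchy-type targets, polynomial rates follow from weak Poincaré inequalities [15]. Lemma 3.1 below is an elementary inequality of the kind studied in [16]. We are not aware of earlier results on (I)–(III).

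Section 2 defines the flow and derives its one-step identities. Section 3 describes states of small kinetic energy, and Section 4 obtains the asymptotics. Section 5 compares the penalized and unpenalized flows, and Section 6 concludes. Appendix A contains a compactness argument.

## 2 The fine-tuning flow

Let $\langle x\rangle=1+|x|$, let $B_r$ be the centered closed ball of radius $r$ in $\mathbb R^d$, and put $\Pi_Q(r)=\int(|x|-r)_+dQ$. The following assumption is in force throughout.

**Assumption 2.1.** The indices satisfy (1.1). The target is $P=e^{-V}dx$, where $V\in C^1$, $e^{-V}\asymp\langle x\rangle^{-d-\nu}$, and $x\cdot\nabla V(x)\to d+\nu$ as $|x|\to\infty$. Moreover $\bar P(r)\sim Ar^{-\nu}$ and $\bar P^{\rm pre}(r)\sim A_0r^{-\mu}$ for some $A,A_0>0$.

This covers Student-$t$ targets with any location and scale matrix. The pre-trained law need not have a density. The assumption implies that $\log\bar P$ is Lipschitz and that, for $r\ge1$,
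$$\int_{B_r}\langle x\rangle^2dP\asymp r^{2-\beta},\qquad \int_{B_r^c}\langle x\rangle\, dP\asymp r^{1-\nu}\le r^{1-\beta}.$$

For measures with densities, let $H(m,m')=\|\sqrt m-\sqrt{m'}\|_{L^2(dx)}$. Then $H^2\le\mathrm{KL}$ for probability measures, and
$$\big|\sqrt{m(E)}-\sqrt{m'(E)}\big|\le H,\qquad \int|u|\,d|m-m'|\le2H\|u\|_{L^2(m')}+H^2\|u\|_\infty. \tag{2.1}$$
Markov's inequality gives, for $p=1,2$ and $\varepsilon>0$,
$$\bar Q(r+\varepsilon)\le\bar Q'(r)+\varepsilon^{-p}W_p(Q,Q')^p. \tag{2.2}$$

**Lipschitz-regularized KL divergence.** Fix $L>0$. For $Q$ with finite first moment, [2, 3, 4] give
$$D(Q)=\inf_{\gamma'}\{\mathrm{KL}(\gamma'\|P)+LW_1(Q,\gamma')\}=\sup_{\mathrm{Lip}(\phi)\le L}\{\mathbb E_Q\phi-\log\mathbb E_Pe^\phi\}.$$
By [4, Theorem 1], the supremum is attained by a function $\phi$ that is unique up to a constant. By the same theorem, the right derivative of $\varepsilon\mapsto D(Q+\varepsilon(Q'-Q))$ at $0$ is $\int\phi\,d(Q'-Q)$ whenever $Q'$ has finite first moment.

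Normalize $\phi$ so that $\gamma=e^\phi P$ is a probability measure, and put $W=W_1(Q,\gamma)$. A competitor $\gamma'$ has cost at least
$$\mathrm{KL}(\gamma'\|P)+\int\phi\,d(Q-\gamma')=D(Q)+\mathrm{KL}(\gamma'\|\gamma).$$
The infimum is attained, because sublevel sets of KL are weakly compact. Hence it is attained at $\gamma$, and
$$D(Q)=\mathrm{KL}(\gamma\|P)+LW,\qquad LW=\int\phi\,d(Q-\gamma). \tag{2.3}$$

**Conditional Value-at-Risk.** Fix $\alpha\in(0,1)$ and $h>0$. Let $\psi_y(x)=h\log(1+e^{(|x|-y)/h})$ and $\sigma(s)=(1+e^{-s})^{-1}$. The smoothed CVaR [5, 6] is
$$\mathrm{CVaR}(Q)=\min_y\{y+(1-\alpha)^{-1}\mathbb E_Q\psi_y\}.$$
The minimizer $q$ is the unique root of $\mathbb E_Q\sigma((|x|-q)/h)=1-\alpha$, and the first variation is $\psi_q/(1-\alpha)$ [1, Proposition 2.2]. We write $\psi=\psi_q$, denote by $q_P$ the minimizer for $P$, and set
$$c=\frac{2\lambda}{1-\alpha}\big(\mathrm{CVaR}(Q)-\mathrm{CVaR}(P)\big),\qquad\Lambda=\frac{2\lambda}{(1-\alpha)^2}.$$
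The first variation of $\mathcal F$ is $\phi+c\psi$, so $c>0$ is an inward force. For $\lambda>0$, testing each minimization with the other minimizer gives
$$\mathcal F=D+\frac{c^2}{2\Lambda},\qquad\int\psi_q\,d(Q-P)\le\frac c\Lambda\le\int\psi_{q_P}\,d(Q-P). \tag{2.4}$$

Since $\phi$ is only Lipschitz, we interpret the gradient flow through minimizing movements [17, 18].

**Definition 2.2.** A *scheme* with step $\tau\in(0,1]$ is a sequence
$$Q^k\in\operatorname*{argmin}_Q\Big\{\mathcal F(Q)+\frac{W_2^2(Q,Q^{k-1})}{2\tau}\Big\},\qquad k\ge1,$$
with $Q_t=Q^{\lceil t/\tau\rceil}$. A *flow* is a scheme started at $P^{\rm pre}$, or a locally uniform $W_1$-limit of such schemes as $\tau\to0$. A scheme is *admissible* if $\bar Q_0(r)\le C_0r^{-\mu}$ for all $r>0$.

We fix $C_0$ so large that schemes started at $P^{\rm pre}$ are admissible. All implicit constants are uniform over admissible schemes, and in particular over $\tau$. Minimizers exist even when $Q_0$ has infinite variance. Indeed, closed $W_2$-balls around $Q^{k-1}$ are $W_1$-compact, $W_2$ is lower semicontinuous, and $D$ and CVaR are $W_1$-Lipschitz.

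**Lemma 2.3 (One step).** *Let $Q=Q^k$ with $k\ge1$. There are random vectors $Z\sim Q^{k-1}$, $X\sim Q$ and $Y\sim\gamma$ such that $(Z,X)$ is $W_2$-optimal, $(X,Y)$ is $W_1$-optimal, and almost surely*
$$\phi(X)-\phi(Y)=L|X-Y|,\qquad v:=\frac{X-Z}\tau=-\nabla\phi(Y)-cw\quad\text{with } w\in\partial\psi(X).$$
*On $\{X\ne Y\}$ we have $\nabla\phi(Y)=L(X-Y)/|X-Y|$. If $c<0$, then $X\ne0$ almost surely.*

*Proof.* Glue the two optimal couplings. The first identity follows from (2.3).

Perturb $X$, with probability $\varepsilon$, by a fixed rational vector on an arbitrary event, and differentiate at $\varepsilon=0$. This shows that $X$ almost surely minimizes $\phi+c\psi+|\cdot-Z|^2/2\tau$.

Since $\gamma$ has a density, $\phi$ is almost surely differentiable at $Y$. If $X\ne Y$, then $\phi$ has slope $L$ on the segment from $Y$ to $X$, which identifies $\nabla\phi(Y)$. Also $\phi\le\phi(Y)+L|\cdot-Y|$, with equality at $X$. So, whether or not $X=Y$,
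$$\phi(x)\le\phi(X)+\nabla\phi(Y)\cdot(x-X)+o(|x-X|).$$
Minimality now gives
$$c\psi(x)-c\psi(X)\ge-(v+\nabla\phi(Y))\cdot(x-X)+o(|x-X|).$$
The function $\psi$ is convex, is smooth away from $0$, and has a conical point at $0$. The remaining claims follow. ∎

Put $I=\mathbb E|v|^2$ and $F=\mathcal F(Q)$. We write $I(t)$, $F(t)$, $c(t)$ and $\Pi_t$ for the quantities attached to $Q_t$. Comparing $Q^k$ with $Q^{k-1}$ shows that $F$ drops by at least $\tau I/2$ at each step. Thus $\int_0^\infty I\le2F(0)\lesssim1$, and
$$\int_s^\infty I\le2F(s/2)\quad(s\ge2),\qquad W_2(Q_s,Q_0)\le\int_0^{s+1}\sqrt I. \tag{2.5}$$
Since $F\lesssim1$, we have $|v|\le L+|c|\lesssim1$. Limits as $\tau\to0$ therefore exist along subsequences, by the Arzelà–Ascoli theorem.

Let $M_1=\mathbb E\langle X\rangle+\mathbb E\langle Y\rangle$, so that $M_1\lesssim1+t$. If $\lambda>0$, then $\max(q,\mathbb E|X|)\le\mathrm{CVaR}(Q)\lesssim1$ and $\sigma(-q/h)\le1-\alpha$. In that case $M_1$, $|q|$ and $\sup_x|\psi(x)-|x||$ are bounded.

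**Lemma 2.4 (Comparison of $Q$ and $\gamma$).** *Let $N\ge2$.*

1. *If $|c|\le L/2$, then*
$$\mathbb P(X\ne Y)\lesssim I,\qquad\int|\nabla(\phi+c\psi)|^2d\gamma\le9I,\qquad W\lesssim I\log N+M_1/N.$$
2. *If $P'$ is a probability measure with $dP'/dP\le2$, then $\mathrm{KL}(P'\|P)\lesssim H^2(P',P)$ and*
$$\big|\mathrm{KL}(\gamma\|P)^{1/2}-\mathrm{KL}(P'\|P)^{1/2}\big|^2\lesssim H^2(\gamma,P')\log N+M_1/N.$$
3. *Let $u$ be radial with Lipschitz gradient, and let $\mathcal Lu=\Delta u-\nabla V\cdot\nabla u$. Then*
$$-\mathbb E[\nabla u(X)\cdot\nabla\phi(Y)]=\int\mathcal Lu\,d\gamma-\mathcal R,\qquad|\mathcal R|\le L\|\nabla^2u\|_\infty W,$$
*and $\mathcal R\ge0$ if $u$ is convex.*

*Proof.* Integrating $e^\phi$ against $P$ over a unit ball around $x$ gives $e^{\phi(x)}\lesssim\langle x\rangle^{d+\nu}$. Also $\mathbb Ee^{-\phi(Y)}=1$. Apply $s\le\log N+e^s/N$ to $\phi_+/(d+\nu)$ and to $\phi_-$. For every event $\mathcal A$ this yields
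$$\mathbb E\big[(\phi_+(X)+|\phi(Y)|)\mathbf 1_{\mathcal A}\big]\lesssim\mathbb P(\mathcal A)\log N+M_1/N. \tag{2.6}$$

(1) On $\{X=Y\}$ we have $\nabla(\phi+c\psi)(Y)=-v$. On $\{X\ne Y\}$ we have $|v|\ge L/2$ and $|\nabla(\phi+c\psi)(Y)|\le3L/2$. This proves the first two bounds. The third follows from (2.6) with $\mathcal A=\{X\ne Y\}$.

(2) The function $g(y)=(y^2\log y^2-y^2+1)^{1/2}$ is Lipschitz on $[0,3]$ and vanishes at $1$. Moreover $\mathrm{KL}(m\|P)^{1/2}=\|g(\sqrt{dm/dP})\|_{L^2(P)}$. This gives the first claim. It also bounds the contribution of $\{e^\phi\le9\}$ to the squared $L^2(P)$ distance between $g(e^{\phi/2})$ and $g(\sqrt{dP'/dP})$. The set $\{e^\phi>9\}$ has $\gamma$-measure at most $4H^2(\gamma,P')$ and contributes at most $C\int_{\{e^\phi>9\}}\phi\,d\gamma$. Now use (2.6).

(3) Integration by parts gives $-\int\nabla u\cdot\nabla\phi\,d\gamma=\int\mathcal Lu\,d\gamma$. It is justified because $\mathcal Lu$ is bounded and $|\nabla u|\lesssim|x|$. Hence $\mathcal R=\mathbb E[(\nabla u(X)-\nabla u(Y))\cdot\nabla\phi(Y)]$, and Lemma 2.3 gives both assertions. ∎

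## 3 Tempering of the target by the CVaR penalty

States of small kinetic energy $I$ are close to a tilted target. The tool is the following inequality.

**Lemma 3.1 (Poincaré inequality).** *Let $\omega\in[0,1]$, $r\in[1,\infty]$ and $k=\omega+1/r>0$. If $f$ is locally Lipschitz and $f_0$ is its Lebesgue average on $B_1$, then*
$$\int_{B_r}(f-f_0)^2e^{-\omega|x|}dP\lesssim k^{-2}\int_{B_r}|\nabla f|^2e^{-\omega|x|}dP.$$

*Proof.* We may assume $r<\infty$ and $f_0=0$. The weight $p=e^{-\omega|x|}|x|^{-d-\nu}$ satisfies $\operatorname{div}(p\,x/|x|)=-(\omega+(\nu+1)/|x|)p$. Integrate by parts on $B_r\setminus B_1$. The outer boundary term has the favorable sign, so
$$k\int_{B_r\setminus B_1}f^2p\le2\int_{B_r\setminus B_1}|f||\nabla f|\,p+\int_{\partial B_1}f^2.$$
Young's inequality, together with the trace and Poincaré inequalities on $B_1$, completes the proof. ∎

From here to the end of Section 4, $\lambda>0$. For $c>0$ let $P_c\propto e^{-c\psi_q}P$ be the tilted probability measure. Define
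$$G(z)=\nu\int_1^\infty e^{-zy}y^{-\nu-1}dy,$$
which decreases from $G(0)=1$ to $G(\infty)=0$. Define also
$$\Theta=\Theta_*=\frac{A\nu\,\Gamma(2-\nu)}{\nu-1}\quad(\nu<2),\qquad\Theta=\mathrm{Var}_P(\psi_{q_P}),\quad\Theta_*=\Theta+\frac1\Lambda\quad(\nu>2).$$

**Lemma 3.2 (The tempered target).** *As $c\downarrow0$ with $q$ bounded, we have $dP_c/dP\le2$,*
$$\mathrm{KL}(P_c\|P)\asymp c^\beta,\qquad\int\langle x\rangle^2dP_c\lesssim c^{\beta-2},\qquad\sup_{r\ge0}\Big|\frac{\bar P_c(r)}{\bar P(r)}-G(cr)\Big|\to0.$$
*If also $q,y\to q_P$, then $\int\psi_y\,d(P-P_c)\sim\Theta c^{\beta-1}$ and $\mathrm{KL}(P_c\|P)\sim\frac{\beta-1}\beta\Theta c^\beta$.*

*Proof.* We have $dP_c/dP=(1+O(c))e^{-c|x|}$, which gives the density and moment bounds. As $r\to\infty$, the conditional distribution function of $|x|/r$ given $|x|>r$ converges uniformly to the Pareto one. This gives the limit involving $G$ for large $r$. For bounded $r$, both terms tend to $1$.

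If $\nu>2$, dominated convergence gives $\int\psi_y\,d(P-P_c)=c\,\mathrm{Cov}_P(\psi_y,\psi_q)+o(c)$. If $\nu<2$, this integral equals
$$\int_0^\infty(1-e^{-cr}+cre^{-cr})\bar P(r)\,dr+O(c)\sim\Theta c^{\nu-1}.$$
The claims about KL follow from the identity
$$\mathrm{KL}(P_c\|P)=c\int\psi\,d(P-P_c)-\int_0^c\!\!\int\psi\,d(P-P_s)\,ds.\qquad∎$$

**Proposition 3.3 (Static estimates).** *There are $c_0\in(0,\min(1,L/2))$ and $S_0$ such that every iterate with $|c|\le c_0$ satisfies the following.*

1. *If $c>0$, then $H^2(\gamma,P_c)\lesssim I/c^2$ and $c\lesssim F^{1/\beta}+I^{1/(\beta+2)}$.*
2. *If $c<0$, then $|c|\lesssim I^{1/(\beta+2)}$.*
3. *If $S\ge S_0$ and $I\le S^{-\beta-2}$, then $F\lesssim c_+^\beta+S^{-\beta}\log S$.*
4. *$W_1(Q,P)\lesssim F^{1-1/\beta}$.*

*Proof.* (1) Apply Lemma 3.1 with $\omega=c$ and $r=\infty$ to $f=\sqrt{d\gamma/dP_c}$. By Lemma 2.4(1), $\|f-f_0\|_{L^2(P_c)}\lesssim\sqrt I/c$. Since $\|f\|_{L^2(P_c)}=1$, the same bound holds for $|f_0-1|$. This proves the first claim. The second follows from
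$$c^{\beta/2}\lesssim H(P_c,P)\lesssim\sqrt F+\sqrt I/c.$$

For (2) and (3) we need a local estimate. Fix $K\ge1$, let $r$ be large depending on $K$, and suppose that $|c|r\le K$ and $\delta:=(r^{\beta+2}I)^{1/2}\le1$. Put $\psi^\circ=\psi-\mathbb E_P\psi$ and $f=e^{(\phi+c\psi^\circ)/2}$. On $B_r$ the factor $e^{-c\psi^\circ}$ is bounded above and below in terms of $K$. Lemma 3.1 with $\omega=0$ therefore gives
$$H\big(\gamma|_{B_r},\,f_0^2e^{-c\psi^\circ}P|_{B_r}\big)\le C_K\delta r^{-\beta/2}. \tag{3.1}$$
Comparing total masses shows that $1/2\le f_0^2\le2$.

By (2.4), $\int\psi^\circ d\gamma\le c/\Lambda+W$. By Lemma 2.4(1) with $N=r^4$, $W\lesssim r^{-2}$. Also $\psi^\circ\ge r/2$ outside $B_r$. Using (2.1) and (3.1), we obtain
$$\frac r2\bar\gamma(r)+f_0^2\int_{B_r}\psi^\circ e^{-c\psi^\circ}dP\le\frac c\Lambda+C_K\delta r^{1-\beta}+Cr^{-2}. \tag{3.2}$$
Since $\psi^\circ$ is centered,
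$$\int_{B_r}\psi^\circ e^{-c\psi^\circ}dP=\int_{B_r}\psi^\circ(e^{-c\psi^\circ}-1)\,dP+O(r^{1-\beta}), \tag{3.3}$$
with a constant independent of $K$.

(2) Take $r=K/|c|$. The integrand on the right of (3.3) is at least $|c|(\psi^\circ_+)^2$, so its integral is $\gtrsim Kr^{1-\beta}$. Fix $K$ so large that (3.3) is at least $4r^{1-\beta}$, and then take $c_0$ small. Either $\delta>1$, or (3.2) forces $\delta\ge1/C_K$. In both cases $I\gtrsim|c|^{\beta+2}$.

(3) Lemma 2.4(1) gives $W\lesssim S^{-2}$. If $c\ge1/S$, then $H^2(\gamma,P_c)\lesssim S^{-\beta}$ by (1). The claim follows from Lemma 3.2 and Lemma 2.4(2) with $N=S^4$.

If $c<1/S$, then (2) gives $|c|\le K/S$ for a fixed $K$. Take $r=S$. The integral (3.3) is $O(r^{1-\beta})$, so (3.2) gives $\bar\gamma(r)\lesssim r^{-\beta}$. Moreover
$$\int_{B_r}(e^{-c\psi^\circ/2}-1)^2dP\lesssim c^2r^{2-\beta}\lesssim r^{-\beta}.$$
With (3.1), these bounds give $H^2(\gamma,f_0^2P)\lesssim r^{-\beta}$. Comparing masses, $H^2(\gamma,P)\lesssim r^{-\beta}$. Now apply Lemma 2.4(2) with $P'=P$.

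(4) We may assume $0<F\le1$. Let $r=F^{-1/\beta}$. By (2.1), $\int_{B_r}\langle x\rangle\,d|\gamma-P|\lesssim r^{1-\beta}$. By (2.4), $\int\psi\,d(\gamma-P)\lesssim\sqrt F\le r^{1-\beta}$. Subtracting gives $\int_{B_r^c}\psi\,d\gamma\lesssim r^{1-\beta}$. Since $\psi\asymp\langle x\rangle$, we conclude that
$$W_1(Q,P)\le W+\int|x|\,d|\gamma-P|\lesssim r^{1-\beta}.\qquad∎$$

## 4 Long-time behavior of the CVaR-penalized flow

The following lemma, proved in Appendix A, shows that $|c|\le c_0$ after a bounded time.

**Lemma 4.1.** *As $t\to\infty$, $F(t)\to0$ uniformly over admissible schemes.*

We next consider sequences of admissible schemes with horizons $T\to\infty$ and lengths $\ell\to\infty$ such that
$$\ell\lesssim T^a,\qquad F(s)\lesssim\ell^{-\beta}(T/s)^{a\beta}\quad(0<s\le T). \tag{4.1}$$
By monotonicity the bound extends to $s\le3T$. Put $J=T/\ell$ and $b(s)=\int_0^sc$. Since $a<1/2$, the ratios $\ell/J$ and $\ell^\beta/T$ are bounded by negative powers of $T$. Also
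$$J^{1-\mu}=(\ell/T^a)^{\beta+\mu-2}\,\ell^{1-\beta}\lesssim\ell^{1-\beta}. \tag{4.2}$$

**Lemma 4.2 (Transport of the far tail).** *Under (4.1), $\int_0^{3T}(c_-+I^{1/(\beta+2)})=o(J)$. Uniformly in $s\le2T$, we have $W_2^2(Q_s,Q_0)\lesssim J\ell^{1-\beta}$ and, for each $z>0$,*
$$\Pi_s(zJ)=\Pi_0(zJ+b(s))+o(\ell^{1-\beta}).$$

*Proof.* Let $0<\theta\le1/2$. Apply Hölder's inequality and (2.5) on dyadic time intervals. Since $\theta(1+a\beta)<1$, the last interval dominates, and
$$\int_0^{3T}I^\theta\lesssim T(\ell^{-\beta}/T)^\theta.$$
For $\theta=1/(\beta+2)$ the right side is $J(\ell/J)^\theta$. With Proposition 3.3(2) this gives the first claim. For $\theta=1/2$ we obtain the bound on $W_2$. By (2.2) and (4.2), it implies
$$\bar Q_s(zJ/3)\le C_z\,\ell^{1-\beta}/J. \tag{4.3}$$

Fix $\varepsilon>0$. Choose a smooth $U$ that vanishes on $(-\infty,z]$, with $0\le U'\le1$, with $U''$ bounded, and with $|U-(\cdot-z)_+|\le\varepsilon$. Let $n=\lceil s/\tau\rceil$ and
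$$u_k(x)=J\,U\Big(\frac{|x|-b(n\tau)+b(k\tau)}J\Big),\qquad0\le k\le n.$$
Because $\int c_-=o(J)$, each $u_k$ vanishes on $B_{zJ/2}$ for large $T$. Hence $|\nabla^2u_k|+|\mathcal Lu_k|\lesssim J^{-1}\mathbf 1_{\{|x|>zJ/2\}}$, with constants depending on $z$ and $\varepsilon$.

Since $v$ and $c$ are bounded, Taylor's formula at step $k$ gives
$$u_k(X)-u_{k-1}(Z)=\tau\big[-\nabla u_k(X)\cdot\nabla\phi(Y)+c\,(1-\sigma)\,U'\big]+O(\tau^2/J)\mathbf 1_{\{|X|>zJ/3\}}.$$
Here $\sigma=\sigma((|X|-q)/h)$, so $1-\sigma=O(1/J)$ wherever $U'\ne0$. Take expectations, apply Lemma 2.4(3) and (2.2), and sum over $k$:
$$\Big|\int u_n\,dQ_s-\int u_0\,dQ_0\Big|\lesssim\frac1J\int_0^{n\tau}\big(\bar Q_t(zJ/3)+W(t)\big)\,dt.$$
Lemma 2.4(1) with $N=T$ gives $\int_0^{3T}W\lesssim\log T$. By (4.3), the right side is therefore
$$\lesssim\ell^{1-\beta}\big(\ell/J+\ell^\beta T^{-1}\log T\big)=o(\ell^{1-\beta}).$$
Replacing $U$ by $(\cdot-z)_+$ costs at most $C_z\varepsilon\ell^{1-\beta}$, again by (4.3). Replacing $b(n\tau)$ by $b(s)$ costs $O(J^{-\mu})$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎

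**Lemma 4.3 (Balance of deficit and surplus).** *Assume (4.1). Consider times $s\le2T$ with $F(s)\asymp\ell^{-\beta}$ and $I(s)\lesssim\ell^{-\beta}/T$. At these times*
$$c\asymp1/\ell,\qquad H^2(\gamma,P_c)\lesssim\ell^{1-\beta}/J,\qquad F\sim\tfrac{\beta-1}\beta\Theta_*c^\beta.$$
*Moreover, for each $z>0$ and with $C$ independent of $z$,*
$$\big|\Theta_*c^{\beta-1}-\Pi_0(zJ+b(s))\big|\le(Cz+o(1))\,\ell^{1-\beta}. \tag{4.4}$$

*Proof.* Use Proposition 3.3(3) with $S\asymp\ell(J/\ell)^{1/(\beta+2)}$. Since $S^{-\beta}\log S=o(\ell^{-\beta})$, it gives $c\gtrsim1/\ell$. Part (1) of that proposition gives $c\lesssim1/\ell$ and the bound on $H$. Part (4) gives $Q\to P$, and hence $q\to q_P$.

Lemma 2.4 with $N=T^2$ shows that $W=o(\ell^{-\beta})$ and $\mathrm{KL}(\gamma\|P)\sim\mathrm{KL}(P_c\|P)$. The formula for $F$ follows from (2.3), (2.4) and Lemma 3.2.

For $y\in\{q,q_P\}$ let $\chi=\psi_y-(|x|-zJ)_+$. This function is $1$-Lipschitz, and $|\chi|\le C+\min(|x|,zJ)$. By (2.1) and Lemma 3.2,
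$$\Big|\int\chi\,d(Q-P_c)\Big|\lesssim W+H(\gamma,P_c)\,\ell^{1-\beta/2}+(1+zJ)H^2(\gamma,P_c)\lesssim(z+o(1))\,\ell^{1-\beta}.$$
Also $\Pi_{P_c}(zJ)\le2\Pi_P(zJ)=o(\ell^{1-\beta})$. Thus, for both values of $y$,
$$\int\psi_y\,d(Q-P)=\Pi_s(zJ)-\Theta c^{\beta-1}+(O(z)+o(1))\,\ell^{1-\beta}.$$
By (2.4), the same expansion holds for $c/\Lambda$. Since $c/\Lambda+\Theta c^{\beta-1}\sim\Theta_*c^{\beta-1}$, Lemma 4.2 gives (4.4). ∎

**Proposition 4.4.** *Every admissible scheme satisfies $F(t)\lesssim t^{-a\beta}$.*

*Proof.* Suppose not. Choose times at which $t^{a\beta}F(t)$ is at least half of its running supremum. This produces schemes and horizons with $T^{a\beta}F(T)\to\infty$ and
$$F(s)\le2F(T)(T/s)^{a\beta}\qquad(s\le T).$$
Then $T\to\infty$. The length $\ell=F(T)^{-1/\beta}$ tends to infinity by Lemma 4.1, and $\ell=o(T^a)$. So (4.1) holds.

By (2.5), some $s\in[T/2,T]$ satisfies the hypotheses of Lemma 4.3. For each $z$, (4.2) gives
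$$\Pi_0(zJ+b(s))\le\Pi_0(zJ/2)=o(\ell^{1-\beta}).$$
For small $z$, (4.4) now contradicts $c\asymp1/\ell$. ∎

Define
$$\rho(t)=\Big[\frac t{1-a}\Big(\frac{A_0}{(\mu-1)\Theta_*}\Big)^{1/(\beta-1)}\Big]^{1-a},\qquad R(t)=\frac1{\rho'(t)}=\frac t{(1-a)\rho(t)}.$$
By separation of variables, $\rho$ is the only solution of
$$\Theta_*(\rho')^{\beta-1}=\frac{A_0}{\mu-1}\,\rho^{1-\mu},\qquad\rho(0)=0, \tag{4.5}$$
that is positive for $t>0$. We say that $f(t)\to l$ *in density* if, for each $\delta>0$, the set $\{t\le T:|f(t)-l|>\delta\}$ has measure $o(T)$.

**Theorem 4.5 (Two-scale asymptotics).** *Let $\lambda>0$, and let $Q_t$ be any flow. Put*
$$\mathrm{Err}_t(r_*)=\sup_{0\le r\le r_*}\Big|\frac{\bar Q_t(r)}{\bar P(r)}-G\Big(\frac r{R(t)}\Big)\Big|.$$
*The following hold as $t\to\infty$.*

1. *The loss, the divergence and the global error satisfy*
$$\mathcal F(Q_t)\sim\tfrac{\beta-1}\beta\Theta_*R(t)^{-\beta},\qquad D(Q_t)\sim\tfrac{\beta-1}\beta\Theta R(t)^{-\beta},$$
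$$\mathcal E_{L^1}(Q_t)\asymp W_1(Q_t,P)\asymp R(t)^{1-\beta}.$$
2. *For every $z>0$, $\bar Q_t(z\rho(t))\sim A_0\big((1+z)\rho(t)\big)^{-\mu}$.*
3. *If $\nu<2$, then $\mathrm{Err}_t(zR(t))\to0$ for every $z>0$.*
4. *For every $\kappa<(1-a)\mu/\nu$, $\mathrm{Err}_t(t^\kappa)\to0$ in density.*

*Proof.* Take $\ell=T^a$ and $J=T^{1-a}$, so that $J^{1-\mu}=\ell^{1-\beta}$. We work along any sequence of admissible schemes with $T\to\infty$ and
$$J^\mu\bar Q_0(zJ)\to A_0z^{-\mu}\quad\text{for all }z>0. \tag{4.6}$$
We prove (1)–(3) at time $T$, and (4) on $[0,T]$. This covers limit flows as well. Indeed, approximate such a flow on $[0,2T]$ by a scheme within $e^{-T}$ in $W_1$. Then use (2.2) and the local Lipschitz continuity of the functionals in (1).

Proposition 4.4 gives (4.1). By dominated convergence, $J^{\mu-1}\Pi_0(zJ)\to\frac{A_0}{\mu-1}z^{1-\mu}$ locally uniformly in $z>0$.

*Step 1: orders of magnitude.* For $\xi\in[0,2]$ let $\hat c(\xi)=\ell c(\xi T)$ and $\hat b(\xi)=b(\xi T)/J=\int_0^\xi\hat c$. By Proposition 3.3 and Lemma 4.2, $0\le\hat c\le C\xi^{-a}$ up to errors that vanish in $L^1(0,2)$. So $\hat c$ is uniformly integrable. Along a subsequence, $\hat b$ converges uniformly to a nondecreasing function $b_*$ with $b_*(0)=0$.

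Since $b\lesssim J$, Lemma 4.2 gives $\Pi_s(J)\gtrsim\ell^{1-\beta}$ for $s\le2T$. Since $\Pi_P(J)=o(\ell^{1-\beta})$, Proposition 3.3(4) yields
$$\ell^{1-\beta}\lesssim\Pi_s(J)-\Pi_P(J)\le\mathcal E_{L^1}(Q_s)\le W_1(Q_s,P)\lesssim F(s)^{1-1/\beta}.$$
This proves the last claim of (1), and also that $F(s)\gtrsim\ell^{-\beta}$.

*Step 2: the limit equation.* For $K\ge1$ let
$$\mathcal G_K=\{\xi\in[1/K,2]:I(\xi T)\le K^2\ell^{-\beta}/T\}.$$
By (2.5), its complement in $[0,2]$ has measure $O(1/K)$. Lemma 4.3 applies to every sequence of times $\xi T$ with $\xi\in\mathcal G_K$, so it holds uniformly on this set.

If $b_*$ vanished on some $[0,\xi_0]$ with $\xi_0>0$, this interval would meet $\mathcal G_K$ for large $K$. Then (4.4) with small $z$ would contradict the boundedness of $\hat c$ on $\mathcal G_K$. So $b_*>0$ on $(0,2]$.

Letting $T\to\infty$ and then $z\to0$ in (4.4) gives
$$\Theta_*\hat c^{\,\beta-1}-\tfrac{A_0}{\mu-1}b_*^{1-\mu}\to0\quad\text{uniformly on }\mathcal G_K.$$
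Thus $\hat c$ converges in measure, and hence in $L^1$. It follows that $b_*$ solves (4.5), so $b_*=\rho$ and the whole sequence converges. In particular, $c(\xi T)R(\xi T)\to1$ uniformly on $\mathcal G_K$.

By Lemma 4.3, $\ell^\beta F(\xi T)\to\frac{\beta-1}\beta\Theta_*\rho'(\xi)^\beta$ in measure. The left side is monotone and the limit is continuous, so convergence holds at $\xi=1$. This is the first claim of (1).

*Step 3: parts (2) and (4).* By Lemma 4.2, the convex functions $z\mapsto J^{\mu-1}\Pi_T(zJ)$ converge to $\frac{A_0}{\mu-1}(z+\rho(1))^{1-\mu}$. Their right derivatives $-J^\mu\bar Q_T(zJ)$ therefore converge as well, which proves (2).

On $\mathcal G_K$ we have $H^2(\gamma,P_c)\lesssim J^{-\mu}$ and $\sup_r|\bar Q-\bar\gamma|\le\mathbb P(X\ne Y)\lesssim J^{-\mu}$. Moreover $J^{-\mu}=o(\bar P(r))$ uniformly for $r\le(\xi T)^\kappa$. So (2.1) and Lemma 3.2 give $\mathrm{Err}_{\xi T}((\xi T)^\kappa)\to0$ uniformly on $\mathcal G_K$. Letting $K\to\infty$ proves (4).

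*Step 4: the state at time $T$.* The time $T$ need not have small kinetic energy, so we use the value of the loss instead. Let
$$c_*=1/R(T),\qquad\chi=\psi-(|x|-zJ)_+,\qquad P'=e^{-c_*\chi}P/\mathcal Z,$$
where $\mathcal Z$ is the normalizing constant. Step 1 gives $q\to q_P$. The function $\chi$ is bounded below and equals $\psi$ on $B_{zJ}$, and $\bar P(zJ)=o(c_*^\beta)$. Hence $H^2(P',P_{c_*})=o(c_*^\beta)$, and Lemma 3.2 gives
$$\log\mathcal Z=-c_*\mathbb E_P\psi+(\Theta/\beta+o(1))\,c_*^\beta.$$
By (2.4),
$$\int\chi\,d\gamma\le\mathbb E_P\psi+c/\Lambda-\Pi_T(zJ)+W.$$
By Lemma 4.2 and (4.5), $\Pi_T(zJ)=(\Theta_*+O(z)+o(1))\,c_*^{\beta-1}$. Insert these three relations into the identity
$$\mathrm{KL}(\gamma\|P')=F-LW-\frac{c^2}{2\Lambda}+c_*\int\chi\,d\gamma+\log\mathcal Z.$$
The result is
$$\mathrm{KL}(\gamma\|P')+(L-c_*)W+\frac{(c-c_*)^2}{2\Lambda}\le F+\frac{c_*^2}{2\Lambda}+\Big(\frac\Theta\beta-\Theta_*+O(z)+o(1)\Big)c_*^\beta.$$
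For both $\beta<2$ and $\beta=2$ we have $c_*^2/2\Lambda+\Theta c_*^\beta/\beta\sim\Theta_*c_*^\beta/\beta$. By Step 2, the leading terms on the right cancel. Letting $z\to0$, we get
$$H^2(\gamma,P_{c_*})+W+(c-c_*)^2=o(c_*^\beta).$$
The formula for $D=F-c^2/2\Lambda$ follows. If $\nu<2$, then $\bar P(r)\gtrsim c_*^\beta$ for $r\le2zR(T)$, for each fixed $z$. So (2.1), (2.2) and Lemma 3.2 prove (3). ∎

**Remark 4.6.** If $\nu<2$, the functions $R$ and $\rho$ depend only on $A$, $A_0$, $\mu$ and $\nu$. No fixed choice of $\lambda>0$, $\alpha$, $h$ or $L$ moves the cutoff to leading order.

The algorithm of [1] starts from samples of the pre-trained model. The same asymptotics hold as long as many of these samples lie beyond $\rho(t)$.

**Corollary 4.7 (Finitely many pre-trained samples).** *Start a scheme from the empirical measure of $M$ independent samples of $P^{\rm pre}$. If $T\to\infty$ and $M\rho(T)^{-\mu}\to\infty$, then parts (1)–(3) of Theorem 4.5 hold at time $T$ in probability.*

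*Proof.* The ratio $\bar Q_0(r)/\bar P^{\rm pre}(r)$ is a nonnegative martingale in $r$ with mean one. By Doob's inequality, the scheme is admissible with probability $1-O(1/C_0)$. By Chebyshev's inequality, (4.6) holds in probability. By monotonicity in $z$, it holds almost surely for all $z$ along a further subsequence of any subsequence. Apply the preceding proof on the event of admissibility, and then let $C_0\to\infty$. ∎

## 5 Fine-tuning with and without the penalty

We use the following consequence of (2.2). For large $J$,
$$W_2^2(Q,P^{\rm pre})\lesssim J^{2-\mu}\quad\Longrightarrow\quad\bar Q(r)\gtrsim\max(r,J)^{-\mu}\ \text{ for all }r\ge0. \tag{5.1}$$
Indeed, $\bar Q(r)\ge\bar P^{\rm pre}(2r)-CJ^{2-\mu}r^{-2}$. The first term dominates when $r$ exceeds a large multiple of $J$, and monotonicity handles smaller $r$.

**Theorem 5.1 (The unpenalized flow).** *Let $\lambda=0$. Every flow satisfies*
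$$D(Q_t)=t^{-\mu/2+o(1)},\qquad\mathcal E_{L^1}(Q_t)\ge t^{-(\mu-1)/2-o(1)}.$$
*For every $\kappa<\mu/(2\nu)$, the ratio $\bar Q_t(r)/\bar P(r)$ tends to $1$ uniformly in $r\le t^\kappa$.*

*Proof.* Fix $0<\omega<\mu/2$ and $\max(1,2\omega)<p<\mu$. We claim that $F(t)\lesssim t^{-\omega}$ for admissible schemes. Otherwise, as in Proposition 4.4, there are schemes and $T\to\infty$ with $F(T)\ge T^{-\omega}$ and $F(s)\le2F(T)(T/s)^\omega$ for $s\le T$.

Apply Lemma 3.1, without the exponential weight, to $f=e^{\phi/2}$. Here $f_0\lesssim1$. Together with $H^2(\gamma,P)\le F$, this gives for $r\ge1$
$$\gamma(B_{2r}\setminus B_r)\lesssim r^{-\nu}+\min(F,r^2I),\qquad H^2(\gamma,P)\lesssim r^2I+\bar\gamma(r)+r^{-\nu}. \tag{5.2}$$

Let $U$ be smooth and convex, with $U=0$ on $[0,1]$ and $U'(y)=py^{p-1}$ for $y\ge2$. Put $u=U(|x|/r)$. For large $r$ and $|x|\ge2r$,
$$\mathcal Lu=pr^{-p}|x|^{p-2}(p+d-2-x\cdot\nabla V)\le0.$$
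By convexity and Lemma 2.4(3), each step increases $\int u\,dQ$ by at most
$$\tau\int\mathcal Lu\,d\gamma\le C\tau r^{-2}\gamma(B_{2r}\setminus B_r).$$
Take $r=T^{1/2-\varepsilon}$ with $\varepsilon$ small. In (5.2), use $F$ before time $2r^2$ and $r^2I$ afterward. For $s\le T$ we obtain
$$\int u\,dQ_s\lesssim r^{-\mu}+Tr^{-\nu-2}+F(T)(T/r^2)^\omega\lesssim F(T)\,T^{2\omega\varepsilon}.$$

Choose $\varepsilon'>0$ with $p(\varepsilon-\varepsilon')>2\omega\varepsilon$, and put $r'=T^{1/2-\varepsilon'}$. Markov's inequality gives $\bar Q_s(r')\lesssim F(T)T^{2\omega\varepsilon-p(\varepsilon-\varepsilon')}$. Choose $s\in[T/2,T]$ with $I(s)\lesssim F(T)/T$. Since $\bar\gamma\le\bar Q+CI$, the second bound in (5.2) at radius $r'$ gives $H^2(\gamma,P)\lesssim F(T)T^{-\delta}$ for some $\delta\in(0,1)$. Lemma 2.4, with $N=T^3$ and $M_1\lesssim T$, now yields
$$F(s)\lesssim F(T)T^{-\delta}\log T+T^{-2}=o(F(T)).$$
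This contradicts monotonicity and proves the claim.

The claim passes to limit flows. Since $H^2(\gamma,P)+LW\le D$, the statement on $\bar Q_t/\bar P$ follows from (2.1) and (2.2).

Summing (2.5) dyadically gives $W_2^2(Q_t,Q_0)\lesssim t^{1-\omega}$, which also passes to limits. Since $\omega<\mu/2$ is arbitrary, (5.1) holds with $J=t^{1/2+\varepsilon}$ for every $\varepsilon>0$. Hence
$$\mathcal E_{L^1}(Q_t)\ge\int_J^{2J}(\bar Q_t-\bar P)\,dr\gtrsim J^{1-\mu},$$
$$J^{-\mu}\lesssim\bar Q_t(2J)\le\bar\gamma(J)+W/J\lesssim J^{-\nu}+D(Q_t).$$
These are the two lower bounds. ∎

Property (II) follows, because
$$\frac\mu2-a\beta=\frac{(2-\mu)(\beta-\mu)}{2(\beta+\mu-2)}>0,\qquad a(\beta-1)=(1-a)(\mu-1)>\frac{\mu-1}2.$$
For (III) we need a criterion that excludes underestimation.

**Lemma 5.2.** *Let $\lambda\ge0$. Consider a sequence of iterates and radii $r_1\to\infty$ with $F\to0$, $cr_1\to0$ and $r_1^{\nu+2}I\to0$. Then $\bar Q(r)\ge(1-o(1))\bar P(r)$ uniformly in $r\le r_1$.*

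*Proof.* Choose $r_2$ with $r_2/r_1\to\infty$, $cr_2\to0$ and $r_2^2I=o(r_1^{-\nu})$. Let $f=e^{(\phi+c\psi)/2}$, so that $\gamma=(1+o(1))f^2P$ on $B_{r_2}$. Lemmas 3.1 and 2.4(1) give
$$\int_{B_{r_2}}(f-f_0)^2dP=o(r_1^{-\nu}).$$
Since $F\to0$, we have $\gamma(B_{r_2})\to1$ and hence $f_0\to1$. Therefore $\gamma(B_{r_2}\setminus B_r)\ge(1-o(1))\bar P(r)$ uniformly in $r\le r_1$. Finally, $|\bar Q-\bar\gamma|\lesssim I=o(r_1^{-\nu})$. ∎

**Theorem 5.3 (Underestimation of extreme events).** *Let $Q_t$ be any flow.*

1. *Suppose that $\lambda>0$ and $1/\mu+1/\nu>1$. Then $a<(1-a)\mu/\nu$, and for every $\kappa$ strictly between these two numbers,*
$$\bar Q_t(t^\kappa)/\bar P(t^\kappa)\to0\quad\text{in density}.$$
*In particular $\mathcal U(Q_t)\to0$ in density. If $\nu<2$, then $\mathcal U(Q_t)\to0$ with no exceptional times.*
2. *If $\lambda=0$, or if $\lambda>0$ and $1/\mu+1/\nu<1$, then $\mathcal U(Q_t)\to1$ in density.*

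*Proof.* We have $a/(1-a)=(\mu-1)/(\beta-1)$. For $\nu<2$ this is less than $\mu/\nu$, and $1/\mu+1/\nu>1$ holds automatically. For $\nu>2$, the difference $\mu/\nu-(\mu-1)$ has the sign of $1/\mu+1/\nu-1$.

(1) Apply parts (4) and (3) of Theorem 4.5, and recall that $G(\infty)=0$.

(2) It suffices to treat all but $o(T)$ of the times in $[T/2,T]$. Fix a small $\varepsilon>0$. Let $J=T^{1/2+\varepsilon}$ if $\lambda=0$, and $J=T^{1-a}$ if $\lambda>0$. The hypothesis of (5.1) holds, by the proof of Theorem 5.1 and by Lemma 4.2 respectively. Thus, for large $T$,
$$\bar Q_t(r)\ge\bar P(r)\quad\text{for all }r\ge r_1/2,\qquad r_1:=T^\varepsilon J^{\mu/\nu}.$$
For smaller $r$ we may work with schemes, as in Theorem 4.5, and we verify the hypotheses of Lemma 5.2.

If $\lambda=0$, then (2.5) and the claim in the proof of Theorem 5.1 give $I\le T^{-1-\mu/2+\varepsilon}$ outside a set of measure $o(T)$. At the remaining times $r_1^{\nu+2}I\le T^{\mu/\nu-1+O(\varepsilon)}\to0$.

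If $\lambda>0$, let $\ell=T^a$. Now $J^{\mu/\nu}/\ell$ is a negative power of $T$. On $\mathcal G_K$ we have $c\asymp1/\ell$ and $I\lesssim J^{-\mu}\ell^{-2}$. So $cr_1\to0$ and $r_1^{\nu+2}I\lesssim T^{\varepsilon\nu}(r_1/\ell)^2\to0$. Letting $K\to\infty$ finishes the proof. ∎

**Remark 5.4.** Take $P^{\rm pre}=(1-\varepsilon)P+\varepsilon P'$, where $P'$ has a power tail of index $\mu$ and $\bar P'\ge\bar P$. This model is as close to the target as we like, and it underestimates no tail probability. If $\nu<2$, every positive penalty nevertheless drives $\mathcal U$ from $1$ to $0$.

## 6 Conclusion

When the pre-trained tail is heavier than the target's and has infinite variance, the CVaR penalty changes the exponents of the fine-tuning flow. It removes the surplus faster than the divergence alone does, and meanwhile it matches the CVaR by tempering the target. A smaller global error can therefore coexist with unbounded underestimation of extreme events. The unpenalized flow does not have this defect.

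The results concern minimizing movements with the exact discriminator, the population target and a fixed level $\alpha$. They do not cover the neural implementation in [1], which uses an empirical target of size $N$ and the level $\alpha=1-3/N$. The boundary cases $\nu=2$ and $\mu=\beta$ remain open, as does the behavior of $\mathcal U$ on the line $1/\mu+1/\nu=1$. It would also be useful to know whether penalizing only a CVaR deficit, or many levels at once, prevents the cutoff.
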